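# Unsupervised Rank Minimization for FSTs Can Need Exponentially Large Hankel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Bailly, Carreras and Quattoni learn a Finite-State Transducer (FST) from unaligned pairs by minimizing the rank of a Hankel matrix. Their guarantees hold for some basis of prefixes and suffixes, whose size is left unspecified. With alignments, $O(d^2)$ entries suffice for $d$ states. We show that without alignments no polynomial bound holds. Over binary alphabets, we construct distributions of arbitrarily large rank $d$ with the following property. On every basis with $N$ entries, where $\log N=o(\sqrt{d/\log d})$, every solution has rank $O(\sqrt{d\log d}\,\log N)$ and $L_1$ error at least $1-o(1)$, even with exact statistics. For these distributions, once $N$ exceeds a fixed polynomial in $d$, this is also the largest rank that $N$ pair probabilities can certify, up to powers of $\log d$. On a related family the rank is underestimated even if only probabilistic FSTs are allowed. A further example needs $2^{(d-1)/2}$ entries before all solutions are correct. No complexity assumption is used.

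## 1 Introduction

This paper studies how many probabilities of input-output pairs are needed to determine the number of states of a transducer. The question governs the size of the matrices that spectral methods for FSTs must build.

When alignments are observed, an FST is a weighted automaton over bi-symbols. Its minimal number of states $d$ is the rank of its Hankel matrix [5, 7], so a single $d\times d$ minor rules out every smaller model. A suitable basis of $d$ prefixes and $d$ suffixes determines the parameters. Supervised spectral learning of FSTs [4] rests on this structure.

Bailly, Carreras and Quattoni [3] extended the approach to hidden alignments. They minimize the rank of a Hankel matrix subject to the observed pair probabilities, and show that some finite basis identifies the target. The basis comes from a Noetherian argument, which gives no size. They ask for a polynomial method with identifiability guarantees, and the obstacle they name is the NP-hardness of rank minimization.

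We show that a second obstacle remains even if rank minimization is free. For certain distributions of rank $d$, any polynomial number of pair probabilities can be reproduced exactly by an FST with $d^{1/2+o(1)}$ states. On every basis of polynomial size, the program of [3] then returns a model that is asymptotically no closer to the target than the zero function. This holds even when the basis is chosen with full knowledge of the target.

The idea is that an FST can store information in its position on the output tape while it processes input. Many computations can therefore share one chain of states. Sharing creates spurious paths, which jump between output positions. We offer the shared chain at $n+1$ places and choose signs so that a spurious path survives only if it jumps at all of them. Different spacings of these places give $2^n$ small FSTs whose errors fall on disjoint sets of pairs. A set of fewer than $2^n$ observations cannot refute them all.

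To our knowledge, no superpolynomial lower bound on the basis was known. The closest results are the equivalence tests for multitape automata of Harju and Karhumäki [8] and Worrell [13]. They bound the length of a distinguishing pair, which gives an exponential upper bound on the number of pairs needed. Exponential lower bounds are classical in conformance testing when the competing machine has *extra* states [12]; see [10] for test suites for weighted automata and [2] for recent lower bounds for enlarged circuit classes. Our competitors have far *fewer* states than the target.

Section 2 fixes notation. Section 3 constructs the target and the small FSTs. Section 4 derives the lower bounds and studies their tightness, and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Finite-State Transducers

The input and output alphabets are both $\{0,1\}$. Let $\Sigma$ be the set of the eight bi-symbols in $\{0,1,*\}^2\setminus\{(*,*)\}$, where $*$ is the empty symbol. We write $[s,t]$ for the set of sequences in $\Sigma^*$ that spell the input $s$ and the output $t$.

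**Definition 1.** *An FST $A$ with $\rho$ states consists of $\alpha_1,\alpha_\infty\in\mathbb R^\rho$ and matrices $M_\sigma\in\mathbb R^{\rho\times\rho}$ for $\sigma\in\Sigma$. It computes*
$$r_A(\sigma_1\cdots\sigma_j)=\alpha_1^\top M_{\sigma_1}\cdots M_{\sigma_j}\alpha_\infty,\qquad r_A(s,t)=\sum_{w\in[s,t]}r_A(w).$$
*It is* probabilistic *if its parameters are nonnegative, $\alpha_1^\top\mathbf 1=1$ and $\alpha_\infty+\sum_\sigma M_\sigma\mathbf 1=\mathbf 1$. The* rank *of a function on pairs is the least number of states of an FST computing it.*

The $L_1$ error of $A$ is $\|r_A-p\|_1=\sum_{s,t}|r_A(s,t)-p(s,t)|$, which may be infinite.

### 2.2 Computing with Series and Graphs

We regard functions on pairs as formal series, with product $(s,t)(s',t')=(ss',tt')$. Input words thus commute with output words.

Let $R$ be the ring of real formal series in the two noncommuting output letters. Define the matrices over $R$
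$$W=\Big(I-\sum_y yM_{(*,y)}\Big)^{-1},\qquad W_x=M_{(x,*)}+\sum_y yM_{(x,y)}.$$
Splitting each alignment at its input letters gives, for $s=x_1\cdots x_j$,
$$\sum_t r_A(s,t)\,t=\alpha_1^\top W\,W_{x_1}W\cdots W_{x_j}W\,\alpha_\infty. \tag{1}$$

We also describe FSTs by weighted acyclic graphs whose edges carry a bi-symbol or are empty. If $M_0$ is the matrix of empty edges, multiplying $\alpha_1^\top$ and every $M_\sigma$ on the right by $(I-M_0)^{-1}$ removes them. A graph with $\rho$ nodes therefore gives an FST with $\rho$ states, in which $r_A(w)$ is the total weight of the paths spelling $w$.

### 2.3 Hankel Matrices and Rank Minimization

Following [3], a generalized prefix is a set $[s,t]w$ and a generalized suffix is a set $w[s,t]$, with $w\in\Sigma^*$. A *basis* consists of finite sets $U$ of generalized prefixes and $V$ of generalized suffixes, both containing $\{\varepsilon\}$. The matrix $H$ has its rows indexed by $U$ and the extensions $u\sigma$, and its columns by $V$ and the extensions $\sigma v$.

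For a row $u$ and a column $v$, all the elements of $uv$ are alignments of the same pair.

**Definition 2.** *The* size *of a basis is the number of entries of $H$. We write $G(U,V)$ for the set of pairs underlying these entries. Its cardinality is at most the size.*

The program of [3] is
$$\underset{H}{\text{minimize}}\ \operatorname{rank}(H)\quad\text{subject to}\quad \|O\vec H-\hat z\|_2\le\mu,\quad K\vec H=0,\quad \|H\|_2\le1. \tag{2}$$
Each constraint in $K$ equates two sums of entries whose sets $uv$ partition the same set of aligned sequences. Each row of $O$ sums entries whose sets partition some $[s,t]$. The matching coordinate of $\hat z$ estimates $p(s,t)$.

Let $z$ be the vector of true probabilities. We call $(\hat z,\mu)$ *admissible* if $\|z-\hat z\|_2\le\mu$. This covers exact statistics, and it is the high-probability event on which the sample bounds of [3] rest.

Let $H_\varepsilon$ be the block $U\times V$, and let $H_\sigma(u,v)=H(u,\sigma v)$. Let $H_1^\top$ and $H_\infty$ be the row and column of $H_\varepsilon$ indexed by $\{\varepsilon\}$. The FST *induced* by $H$ is
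$$\alpha_1^\top=H_1^\top H_\varepsilon^+,\qquad M_\sigma=H_\sigma H_\varepsilon^+,\qquad \alpha_\infty=H_\infty.$$
Its forward vectors lie in the row space of $H_\varepsilon^+$. The function it computes therefore has rank at most $\operatorname{rank}(H_\varepsilon)$.

## 3 Fitting the Observations with Few States

### 3.1 The Target Distribution

Fix integers $k\ge2$ and $0\le m<k$, and put
$$\ell=\lceil\log_2 3k\rceil,\qquad D=k\ell-1,\qquad d_0=k^2\ell.$$
Choose distinct binary words $c_1,\dots,c_{3k}$ of length $\ell$, called *blocks*. Write $T[a,b]=c_{a+1}\cdots c_b$ and $T=T[0,3k]$.

**Definition 3.** *The distribution $p_{k,m}$ is uniform on the $k2^m$ pairs*
$$(c_i\,0^D c_i,\ Tr),\qquad 1\le i\le k,\quad r\in\{0,1\}^m.$$

The random tail $r$ serves only to meet the norm constraint in (2).

**Proposition 1.** *The distribution $p_{k,m}$ is computed by an acyclic probabilistic FST with at most $d_0+5k\ell$ states. Every FST $A$ with $\rho$ states satisfies*
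$$\|r_A-p_{k,m}\|_1\ge1-\rho/d_0 .$$

*Proof.* See Section 6.1. ∎

Hence the rank $d$ of $p_{k,m}$ lies between $d_0$ and $d_0+5k\ell$. In particular $k=\Theta(\sqrt{d/\log d})$ and $k\ell=\Theta(\sqrt{d\log d})$.

### 3.2 Small FSTs with Disjoint Errors

The rank is large because the index $i$ must be remembered throughout $0^D$. We store it in the output position instead.

Let $1\le n<k$ and $\theta\in\{1,2\}^n$. Put $\tau_j=\theta_1+\dots+\theta_j$, with $\tau_0=0$. Define a row $a$, a column $b$ and diagonal matrices $S_1,\dots,S_n$, all indexed by $1\le i\le k$:
$$a_i=(c_i,\,T[0,i]),\qquad (S_j)_{ii}=(\varepsilon,\,T[i+\tau_{j-1},\,i+\tau_j]),\qquad b_i=(c_i,\,T[i+\tau_n,\,3k]).$$
With $\xi=(0^D,\varepsilon)$ and $\gamma=(k2^m)^{-1}\sum_{r\in\{0,1\}^m}(\varepsilon,r)$, we have for every $\theta$
$$p_{k,m}=a\,\xi\,S_1\cdots S_n\,b\,\gamma .$$

Let $J$ be the $k\times k$ matrix of ones and let $E=I-J$. The matrix $\xi J$ can be implemented with a single chain reading $0^D$, whereas $\xi I$ uses $k$ chains. The matrix $E$ has zero diagonal, so it forces a change of index.

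**Definition 4.** *The series $q_\theta$ is*
$$q_\theta=\sum_{j=0}^n a\,S_1\cdots S_j\,(\xi J)\,(S_{j+1}E)\cdots(S_nE)\,b\,\gamma .$$

**Proposition 2.** *Let $1\le n<k$. There are pairwise disjoint sets $Z_\theta$ of output words and acyclic FSTs $A_\theta$ computing $q_\theta$, for $\theta\in\{1,2\}^n$, such that:*

1. *$A_\theta$ has at most $(6n+8)k\ell$ states;*
2. *$q_\theta(s,t)=p_{k,m}(s,t)$ whenever $t\notin Z_\theta$;*
3. *$\sum_{w\in[s,t]}|r_{A_\theta}(w)|\le2^{-m}$ for every pair $(s,t)$.*

*Proof.* See Section 6.2. ∎

**Example 1.** *Take $k=2$, $m=0$ and $n=1$. This case is too small to save states, but it shows where the errors fall. For $\theta=(1)$ they occur on the outputs*
$$c_1\cdot c_3\cdot c_3c_4c_5c_6\qquad\text{and}\qquad c_1c_2\cdot c_2\cdot c_4c_5c_6 .$$
*For $\theta=(2)$ they occur on*
$$c_1\cdot c_3c_4\cdot c_4c_5c_6\qquad\text{and}\qquad c_1c_2\cdot c_2c_3\cdot c_5c_6 .$$
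*Dots mark the jumps. All outputs with a single jump have cancelled, and the distance between the two remaining jumps reveals $\theta$.*

## 4 Limits of Rank Minimization

### 4.1 Lower Bounds

The following is our main result.

**Proposition 3.** *Let $1\le n\le m<k$, and let the target be $p_{k,m}$. For every basis of size less than $2^n$ and every admissible $(\hat z,\mu)$, program (2) is feasible. Every solution has rank at most $(6n+8)k\ell$, and the FST $A$ that it induces satisfies*
$$\|r_A-p_{k,m}\|_1\ge1-\frac{6n+8}{k}.$$

*Proof.* See Section 6.3. ∎

With $m=k-1$, a single distribution has error $1-o(1)$ on all bases of size $2^{o(\sqrt{d/\log d})}$. To defeat all bases of a given polynomial size, it is enough to take $m=n=O(\log k)$. The target is then uniform on polynomially many pairs, so the failure is not caused by rare events.

In [3] the basis is built from the prefixes and suffixes of the sample. For that choice, no sample size helps.

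**Proposition 4.** *Let $10\ell\le m<k$, and let the target be $p_{k,m}$. Suppose that the output of every element of $U$ is a prefix, and that of every element of $V$ a suffix, of an output in its support. Then for every admissible $(\hat z,\mu)$, program (2) is feasible. Every solution has rank at most $20k\ell$ and induces an FST with $L_1$ error at least $1-20/k$.*

*Proof.* See Section 6.4. ∎

The FSTs $A_\theta$ have negative weights. Excluding such models does not restore identification of the rank.

**Proposition 5.** *For every $k\ge2$ there is a distribution $\tilde p_k$ of rank at least $d_0-1$, computed by a probabilistic FST with at most $d_0+5k\ell+2$ states, with the following property. For every $1\le n<k$ and every set of fewer than $2^n$ pairs, some probabilistic FST with at most $(6n+8)k\ell+2$ states agrees with $\tilde p_k$ on that set. All these FSTs have strictly positive parameters.*

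*Proof.* See Section 6.5. ∎

This statement concerns the rank only. We claim no $L_1$ bound for $\tilde p_k$.

### 4.2 Tightness

**Definition 5.** *Let $\operatorname{rank}_N(p)$ be the largest $\rho$ for which there is a set $G$ of fewer than $N$ pairs such that every FST agreeing with $p$ on $G$ has at least $\rho$ states.*

This is the rank that the best choice of observations can certify. For our targets we determine it up to logarithmic factors, as a function of both $d$ and $N$.

**Proposition 6.** *(a) Let $p(s,t)=f(s)g(t)$. Suppose that the Hankel matrix of $f$ has rank at least $\kappa$, and that $g$ is nonzero on some word of length $L\ge1$. For every $c\ge1$ there is a set of at most $\kappa^2(L+1)^{2c}$ pairs such that every FST agreeing with $p$ on it has at least $\kappa c/(L+c)$ states.*

*(b) For $24\ell\le n<k$,*
$$\frac{nk}{32\ell}\ \le\ \operatorname{rank}_{2^n}(p_{k,m})\ \le\ (6n+8)k\ell .$$

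*Proof.* See Section 6.6. ∎

In this range, $\operatorname{rank}_N(p_{k,m})$ equals $\sqrt d\,\log N$ up to powers of $\log d$.

### 4.3 Exact Identification

Say that a basis *identifies* $p$ if, with exact statistics and $\mu=0$, every solution of (2) induces an FST computing $p$. This is the conclusion of [3, Proposition 4]. Its proof uses a *generative set*: a set of pairs such that any FST with at most $\operatorname{rank}(p)$ states that agrees with $p$ on it computes $p$. For these stronger requirements, the exponent in the lower bound is linear.

**Proposition 7.** *For every odd $d\ge5$ there is a distribution of rank $d$, supported on two pairs, for which every generative set and every identifying basis has size at least $2^{(d-1)/2}$.*

*Proof.* See Section 6.7. ∎

For generative sets this is optimal up to the constant in the exponent. Two inequivalent two-tape automata with $e$ states in total differ on a pair of total length less than $e$. This is due to [8]; see [13, Theorem 2], whose proof applies to real weights. Splitting the transitions that carry two letters turns an FST with $d$ states into such an automaton with $3d$ states. So the $2^{O(d)}$ pairs of total length less than $6d$ always form a generative set.

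## 5 Conclusion

For aligned sequences, a small minor always certifies the number of states. For unaligned pairs, polynomially many probabilities may certify only about its square root, and rank minimization can then have $L_1$ error $1-o(1)$. Making (2) a polynomial method for all targets would therefore take more than a faster solver.

In the language of query learning, FST size has no polynomial certificates in the sense of [9], even if one only asks to exclude models with $d^{1/2+\epsilon}$ states. The family $A_\theta$ is an FST analogue of a probabilistic low-rank representation [1], and counting disjoint error sets is a standard device in testing. The new ingredient is the construction of such a family far below the true rank.

Our bounds are worst-case bounds for rank minimization and for certificates made of pair probabilities. They do not cover the nuclear norm relaxation of [3], and they do not make $p_{k,m}$ hard for every learner. We leave open whether some distribution has a larger than quadratic gap between its rank and its polynomially certifiable rank.

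## References

[1] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *Proc. STOC*, 2017.

[2] A. Back de Luca and K. Fountoulakis. Certification from examples is hard for circuits and transformers under minimal overparametrization. arXiv:2605.22964, 2026.

[3] R. Bailly, X. Carreras, and A. Quattoni. Unsupervised spectral learning of FSTs. In *Proc. NIPS*, 2013.

[4] B. Balle, A. Quattoni, and X. Carreras. A spectral learning algorithm for finite state transducers. In *Proc. ECML–PKDD*, 2011.

[5] J. W. Carlyle and A. Paz. Realizations by stochastic finite automata. *J. Comput. Syst. Sci.*, 5, 1971.

[6] P. M. Cohn. *Free Ideal Rings and Localization in General Rings*. Cambridge University Press, 2006.

[7] M. Fliess. Matrices de Hankel. *J. Math. Pures Appl.*, 53, 1974.

[8] T. Harju and J. Karhumäki. The equivalence problem of multitape finite automata. *Theor. Comput. Sci.*, 78, 1991.

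[9] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43, 1996.

[10] B. Kocsis and J. Rot. Complete test suites for automata in monoidal closed categories. arXiv:2411.13412, 2024.

[11] P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.*, 21, 1969.

[12] M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics*, 9, 1973.

[13] J. Worrell. Revisiting the equivalence problem for finite multitape automata. In *Proc. ICALP*, 2013. arXiv:1303.6704.

## 6 Appendix

### 6.1 Proof of Proposition 1

**Lemma 1.** *Let $A$ have $\rho$ states, and suppose that $\sum_{s,t}|r_A(s,t)|<\infty$. Then the Hankel matrix of $f_A(s)=\sum_t r_A(s,t)$ has rank at most $\rho$.*

*Proof.* Put $f_\lambda(s)=\sum_t r_A(s,t)\lambda^{|t|}$. For small $\lambda$ we may substitute $\lambda$ for both output letters in (1). This gives a weighted automaton with $\rho$ states computing $f_\lambda$, so all its Hankel minors of order $\rho+1$ vanish. Each minor is analytic for $|\lambda|<1$ and continuous for $|\lambda|\le1$. Hence it also vanishes at $\lambda=1$. ∎

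For the first claim of the proposition, take $k$ equiprobable paths reading the inputs, with common endpoints. Follow them by a path writing $T$ and by $m$ fair output bits. The number of states is
$$2+k(D+2\ell-1)+3k\ell+m\le d_0+5k\ell .$$

For the second claim, we may assume that $\eta=\|r_A-p_{k,m}\|_1$ is finite. Consider the $d_0\times d_0$ matrix
$$F\big((i,e),(i',e')\big)=f_A\big(c_i0^e\cdot0^{D-e'}c_{i'}\big),\qquad 1\le i,i'\le k,\quad 0\le e,e'\le D.$$
It has rank at most $\rho$ by Lemma 1. The same matrix for the input marginal of $p_{k,m}$ is $I/k$.

Let $\Delta=F-I/k$. An input word determines $i$, $i'$ and $e-e'$, so it occupies at most $D+1$ entries. The absolute values of the entries of $\Delta$ therefore sum to at most $(D+1)\eta$.

Let $\Pi$ be the orthogonal projector onto $\ker F$. Its entries have absolute value at most $1$, and $\Delta\Pi=-\Pi/k$. Thus
$$\frac{d_0-\rho}{k}\le|\operatorname{tr}(\Delta\Pi)|\le(D+1)\eta .$$
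Since $k(D+1)=d_0$, the claim follows. ∎

### 6.2 Proof of Proposition 2

**Lemma 2.** *We have $q_\theta=p_{k,m}-a\,\xi\,E(S_1E)\cdots(S_nE)\,b\,\gamma$.*

*Proof.* Put $C_{-1}=E(S_1E)\cdots(S_nE)$, and for $0\le j\le n$ put
$$C_j=S_1\cdots S_j(S_{j+1}E)\cdots(S_nE).$$
Since $J=I-E$,
$$S_1\cdots S_j\,J\,(S_{j+1}E)\cdots(S_nE)=C_j-C_{j-1}.$$
The sum over $j$ is $C_n-C_{-1}$. The matrices $S_j$ contain only output words, so they commute with $\xi$. Finally, $a\xi C_nb\gamma=p_{k,m}$. ∎

Let $Z_\theta$ be the set of words
$$T[0,i_0]\cdot\prod_{j=1}^nT[i_j+\tau_{j-1},\,i_j+\tau_j]\cdot T[i_{n+1}+\tau_n,\,3k]\cdot r, \tag{3}$$
where $r\in\{0,1\}^m$, $1\le i_0,\dots,i_{n+1}\le k$, and $i_j\ne i_{j+1}$ for $0\le j\le n$. Because $E$ has zero diagonal, Lemma 2 gives item 2.

**Lemma 3.** *The sets $Z_\theta$, for $\theta\in\{1,2\}^n$, are pairwise disjoint.*

*Proof.* Take a word of the form (3), delete its last $m$ letters, and cut the rest into blocks. Divide the sequence of blocks into maximal runs $c_ec_{e+1}c_{e+2}\cdots$. This procedure does not depend on $\theta$.

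The $n+2$ factors of $T$ in (3) are nonempty, since $i_0\ge1$ and $i_{n+1}+\tau_n\le3k-2$. For $0\le j\le n$, factor $j$ ends with $c_{i_j+\tau_j}$ and factor $j+1$ begins with $c_{i_{j+1}+\tau_j+1}$. As $i_j\neq i_{j+1}$, the run breaks there. The factors are therefore exactly the maximal runs. The $n$ inner runs have $\theta_1,\dots,\theta_n$ blocks, so the word determines $\theta$. ∎

It remains to build $A_\theta$. Its graph has nodes $P_{i,j}$ and $Q_{i,j}$ for $1\le i\le k$ and $0\le j\le n$, connected as follows. Paths *read* input or *write* output, one letter per edge. Weights are $1$ unless stated otherwise.

- **Entry.** A path from the initial node writes $T[0,k]$. For each $i$, a path leaves the node reached after $T[0,i]$, reads $c_i$, and ends at $P_{i,0}$.
- **Factors $S_j$.** For $j\ge1$, a path from $P_{i,j-1}$ to $P_{i,j}$ writes $T[i+\tau_{j-1},i+\tau_j]$.
- **Factors $\xi J$.** For each $j\ge0$, one new chain reads $0^D$. Empty edges lead from every $P_{i,j}$ to its start, and from its end to every $Q_{i,j}$.
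- **Factors $S_jE$.** For $j\ge1$, a path from $Q_{i,j-1}$ writes $T[i+\tau_{j-1},i+\tau_j]$. Empty edges of weight $-1$ lead from its end to every $Q_{i',j}$ with $i'\ne i$.
- **Exit.** A new path writes $T$. For each $i$, a path from $Q_{i,n}$ reads $c_i$ and joins it at the node reached after $T[0,i+\tau_n]$. After $T$ come $m$ steps, each with parallel edges writing $0$ and $1$. The last node is the only final node, and it has weight $(k2^m)^{-1}$.

The graph is acyclic. Every complete path uses exactly one of the $n+1$ chains, and the paths through chain $j$ give term $j$ of Definition 4. So the graph computes $q_\theta$.

The five parts contribute at most
$$1+2k\ell,\qquad 2nk\ell,\qquad (n+1)(k\ell+k),\qquad 2nk\ell,\qquad 1+4k\ell-k+m$$
nodes, with the $Q_{i,j}$ counted in the third part. The total is at most $5nk\ell+nk+7k\ell+m+2$. Since $\ell\ge3$ and $m<k$, this is at most $(6n+8)k\ell$, which proves item 1.

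For item 3, fix a pair $(s,t)$ and a chain. The input determines the entry and exit indices. The entry index and $\theta$ determine where each of the $n$ middle factors lies in $t$, and the first block of each factor determines its index. The last $m$ letters of $t$ determine the tail. Thus at most $n+1\le k$ complete paths spell $(s,t)$. Each has absolute weight $(k2^m)^{-1}$. ∎

### 6.3 Proof of Proposition 3

For an FST $A$ and a basis, put $H^A(u,v)=\sum_{w\in uv}r_A(w)$.

**Lemma 4.** *If $A$ has $\rho$ states and agrees with $p$ on $G(U,V)$, then $\operatorname{rank}(H^A)\le\rho$, $K\vec H^A=0$ and $O\vec H^A=z$.*

*Proof.* All the elements of $u$ contain the same number of letters, and every bi-symbol contains a letter. Each element of $uv$ therefore splits uniquely into an element of $u$ and an element of $v$. Writing $M_w$ for the product of the matrices along $w$, we get
$$H^A(u,v)=\Big(\sum_{w\in u}\alpha_1^\top M_w\Big)\Big(\sum_{w\in v}M_w\alpha_\infty\Big). \tag{4}$$
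This bounds the rank. The two linear systems hold because sums of $r_A$ are additive over disjoint unions, and because every pair occurring in $O$ lies in $G(U,V)$. ∎

The set $G(U,V)$ has fewer than $2^n$ pairs, and the $2^n$ sets $Z_\theta$ are disjoint. Choose $\theta$ such that no pair in $G(U,V)$ has its output in $Z_\theta$. Then $A_\theta$ agrees with $p_{k,m}$ on $G(U,V)$. By Lemma 4 and admissibility, $H^{A_\theta}$ satisfies the first two constraints of (2). By item 3 of Proposition 2,
$$\|H^{A_\theta}\|_2\le\|H^{A_\theta}\|_F\le2^{n/2}\,2^{-m}\le1 .$$
So this matrix is feasible, and every solution has rank at most $(6n+8)k\ell$. The same bound holds for the rank of the function computed by the induced FST. Proposition 1 now gives the error bound. ∎

### 6.4 Proof of Proposition 4

Take $n=2$ and $\theta=(2,2)$, so that $A=A_\theta$ has at most $20k\ell$ states.

Every output in $G(U,V)$ has the form $t'yt''$, where $t'$ is a prefix of some $Tr$, $t''$ is a suffix of some $Tr'$, and $|y|\le2$. Suppose such a word also has the form (3). Its two middle factors contain four blocks. The first of them differs from the block of $T$ at the same distance from the start, so $t'$ does not cover it entirely. The last differs from the block of $Tr'$ at the same distance from the end, so $t''$ does not cover it entirely. Hence $|y|\ge2\ell>2$, a contradiction. So $A$ agrees with $p_{k,m}$ on $G(U,V)$, and Lemma 4 applies.

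We now bound the norm independently of the size of the basis. A complete path is determined by its chain, at most four indices and its tail. Therefore
$$\sum_w|r_A(w)|\le\frac{3k^42^m}{k2^m}=3k^3.$$
A sequence $w$ with $r_A(w)\ne0$ has fewer than $20k\ell$ bi-symbols. If $w\in uv$, then $u$ and $v$ are determined by three cut points in $w$. So $w$ contributes to at most $(20k\ell)^3$ entries. Every entry has absolute value at most $2^{-m}\le(3k)^{-10}$, and $\ell<k$. Thus
$$\|H^A\|_F^2\le(3k)^{-10}\,(20k\ell)^3\,3k^3\le1 .$$
Hence $H^A$ is feasible, and we conclude as in Section 6.3. ∎

### 6.5 Proof of Proposition 5

The next lemma adapts the positivity construction of Turakainen [11]. Let $p_0$ be the distribution of the one-state FST that gives probability $1/9$ to each bi-symbol and to stopping.

**Lemma 5.** *Let $A$ be an acyclic FST with $\rho$ states such that $\sum_{|s|+|t|=j}r_A(s,t)=0$ for every $j$. For all sufficiently small $\lambda>0$, the function*
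$$p_0(s,t)+\lambda^{|s|+|t|+2}\,r_A(s,t)$$
*is computed by a probabilistic FST with $\rho+1$ states and strictly positive parameters.*

*Proof.* Let the columns of $B$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{\rho+1}$. Let $|\sigma|\in\{1,2\}$ be the number of letters in $\sigma$. Put
$$\alpha_1'=\frac{\mathbf 1}{\rho+1}+\lambda B\alpha_1,\qquad M'_\sigma=\frac{\mathbf 1\mathbf 1^\top}{9(\rho+1)}+\lambda^{|\sigma|}BM_\sigma B^\top,\qquad \alpha'_\infty=\frac{\mathbf 1}{9}+\lambda B\alpha_\infty .$$
All entries are positive for small $\lambda$. Since $B^\top\mathbf 1=0$ and $B^\top B=I$, this FST computes the stated function, whose total mass is $1$.

Let $M'=\sum_\sigma M'_\sigma$ and $h=\sum_{j\ge0}M'^j\alpha'_\infty$. Then $\alpha_1'^\top h=1$, so $h$ is finite and positive. Also $h=\alpha'_\infty+M'h$. With $\Lambda=\operatorname{diag}(h)$, the equivalent FST $(\Lambda\alpha'_1,\ \Lambda^{-1}M'_\sigma\Lambda,\ \Lambda^{-1}\alpha'_\infty)$ is probabilistic. ∎

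Take $m=0$. Multiply $p_{k,0}$ and every $q_\theta$ on the right by $(0,\varepsilon)-(1,\varepsilon)$, obtaining series $p'$ and $q'_\theta$. This adds one state to each FST and ensures the hypothesis of Lemma 5. There are finitely many choices of $n$ and $\theta$, so a single $\lambda$ works for all these series. Let $\tilde p_k$ and $\tilde q_\theta$ be the resulting distributions. Their FSTs have the stated numbers of states.

The distributions $\tilde p_k$ and $\tilde q_\theta$ differ only on outputs in $Z_\theta$. On any set of fewer than $2^n$ pairs, some $\tilde q_\theta$ therefore agrees with $\tilde p_k$.

Finally, suppose that $\tilde p_k$ has rank $\rho$. Subtracting $p_0$ and undoing the scaling gives an FST with $\rho+1$ states computing $p'$. On the prefixes $c_i0^e$ and the suffixes $0^{D-e'}c_{i'}0$, the input marginal of $p'$ has the Hankel block $I/k$ of order $d_0$. By Lemma 1, $\rho+1\ge d_0$. ∎

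### 6.6 Proof of Proposition 6

Fix a word $t_0$ of length $L$ with $g(t_0)\ne0$. Let $\mathcal T_c$ be the set of concatenations of $c$ possibly empty factors of $t_0$, with $\mathcal T_0=\{\varepsilon\}$. These sets increase with $c$ and are closed under taking suffixes. Moreover $|\mathcal T_c|\le(L+1)^{2c}$.

For a matrix $X$ over $R$, write $X(t)$ for its real matrix of coefficients at $t$. The next lemma is a truncated form of the usual elimination for inner rank over power series rings [6].

**Lemma 6.** *Let $X\in R^{\kappa\times\rho}$ and $Y\in R^{\rho\times\kappa}$ satisfy $(XY)(t)=g(t)I$ for all $t\in\mathcal T_c$. Then $\rho\ge\kappa(1-\beta^c)$, where $\beta=L/(L+1)$.*

*Proof.* We use induction on $c$. The cases $c=0$ and $\kappa=0$ are trivial, so assume both are positive.

For $0\le j\le L+1$, let $\mathcal F_j$ be the space of real rows $\varphi$ such that $\varphi X(u)=0$ for all prefixes $u$ of $t_0$ of length less than $j$. Then $\dim\mathcal F_0=\kappa$. If $\varphi\in\mathcal F_{L+1}$, then $g(t_0)\varphi=\varphi\,(XY)(t_0)=0$, so $\mathcal F_{L+1}=0$. Hence some $j\le L$ satisfies
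$$e:=\dim\mathcal F_j-\dim\mathcal F_{j+1}\ge\frac{\kappa}{L+1}.$$
Let $u$ be the prefix of $t_0$ of length $j$.

Replacing $(X,Y)$ by $(CX,YC^{-1})$, with $C$ real and invertible, preserves the hypothesis. We may therefore assume that the first $e$ coordinate rows span a complement of $\mathcal F_{j+1}$ in $\mathcal F_j$. Let $X_1$ be the first $e$ rows of $X$, let $X_2$ be the other rows, and let $Y_2$ be the last $\kappa-e$ columns of $Y$. Then $X_1$ vanishes on the proper prefixes of $u$, and $X_1(u)$ has rank $e$.

Define $\tilde X(t)=X_1(ut)$. For $t\in\mathcal T_{c-1}$ we have $ut\in\mathcal T_c$, so
$$(\tilde XY_2)(t)=(X_1Y_2)(ut)=0 .$$
The constant term of $\tilde X$ has rank $e$. Append real rows to $\tilde X$ to obtain a $\rho\times\rho$ matrix $P$ with invertible constant term. Then $P$ is invertible over $R$. Write
$$X_2P^{-1}=\begin{pmatrix}X''&X'\end{pmatrix},\qquad PY_2=\begin{pmatrix}\tilde XY_2\\ Y'\end{pmatrix},$$
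where $X''$ has $e$ columns. This gives
$$X_2Y_2=X''(\tilde XY_2)+X'Y'.$$
The first term vanishes on $\mathcal T_{c-1}$, because this set is closed under suffixes. So $(X'Y')(t)=g(t)I$ on $\mathcal T_{c-1}$, with outer dimension $\kappa-e$ and inner dimension $\rho-e$. By induction,
$$\rho\ge e+(\kappa-e)(1-\beta^{c-1})=\kappa-(\kappa-e)\beta^{c-1}\ge\kappa(1-\beta^c).\qquad∎$$

For (a), choose an invertible $\kappa\times\kappa$ block $F=(f(u_iv_j))$. Take all pairs $(u_iv_j,t)$ with $t\in\mathcal T_c$, and suppose that an FST $A$ with $\rho$ states agrees with $p$ on them. By (1), the matrix of series $\big(\sum_t r_A(u_iv_j,t)\,t\big)_{i,j}$ factors over $R$ as $XY$, with inner dimension $\rho$. Lemma 6 applies to $F^{-1}X$ and $Y$. By Bernoulli's inequality $\beta^c\le L/(L+c)$, so $\rho\ge\kappa c/(L+c)$.

For (b), the upper bound follows from Proposition 2, since fewer than $2^n$ pairs miss some $Z_\theta$. For the lower bound, input and output are independent under $p_{k,m}$. Apply (a) with
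$$\kappa=k^2\ell,\qquad L=3k\ell+m,\qquad c=\lfloor n/(4\ell)\rfloor-2 .$$
We have $n/(8\ell)\le c\le k$ and $L+c\le4k\ell<2^{2\ell}$. The number of pairs is at most $(4k\ell)^{2c+4}<2^{4\ell(c+2)}\le2^n$. The number of states they force is at least $ck/4\ge nk/(32\ell)$. ∎

### 6.7 Proof of Proposition 7

Write $d=2n+3$ with $n\ge1$. Let $x=(0,\varepsilon)$ and $\chi=\tfrac12\big((0,\varepsilon)+(1,\varepsilon)\big)$, and take $p=x^{2n+1}\chi$. A chain with $d$ states computes $p$. The prefixes and complementary suffixes of $0^{2n+2}$ give an invertible diagonal Hankel block of order $d$ for the input marginal. By Lemma 1, $p$ has rank $d$.

Fix an output word $y=y_0\cdots y_n$ and a real number $\lambda$. Identify each letter $y_j$ with the pair $(\varepsilon,y_j)$. For $0\le j\le n$, define the series
$$h_j=\lambda^{j+1}y_0\cdots y_j,\qquad e_{2j}=x^{2j},\qquad e_{2j+1}=x^{2j+1}+h_j,$$
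and put $e_{2n+2}=e_{2n+1}\chi$. Since $x$ commutes with output letters,
$$\begin{aligned}
e_1&=e_0x+\lambda e_0y_0,\\
e_2&=e_1x-\lambda e_0xy_0,\\
e_{2j+1}&=e_{2j}x+\lambda(e_{2j-1}-e_{2j-2}x)\,y_j &&(1\le j\le n),\\
e_{2j+2}&=e_{2j+1}x-\lambda(e_{2j-1}x-e_{2j})\,y_j &&(1\le j<n).
\end{aligned}$$
So each $e_i$ with $i\ge1$ is a linear combination of earlier series, each multiplied by a single bi-symbol. Read these equations as the incoming edges of states $0,\dots,2n+2$, with state $0$ initial and state $2n+2$ final. We obtain an FST $B_{y,\lambda}$ with $d$ states that computes $p+h_n\chi$.

For $\lambda\ne0$ this function differs from $p$, and it does so only on pairs with output $y$. A generative set must therefore contain a pair for each of the $2^{n+1}=2^{(d-1)/2}$ words $y$.

Now fix a basis of size less than $2^{n+1}$. Choose a word $y$ that is not an output in $G(U,V)$, and let $H=H^{B_{y,\lambda}}$. By Lemma 4, $H$ satisfies the linear constraints exactly and has rank at most $d$.

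At $\lambda=0$, the rows and columns involving an output letter vanish. The others are indexed by singletons and form a submatrix of the ordinary Hankel matrix of the input marginal. That matrix splits into blocks according to prefix length, and each block has exactly two nonzero entries, both equal to $1/2$. Hence $\|H\|_2\le1/\sqrt2$ at $\lambda=0$. By continuity, $H$ is feasible for some $\lambda\ne0$. Fix such a $\lambda$.

If the optimum of (2) is less than $d$, no solution induces $p$. Otherwise $H$ is a solution. If $\operatorname{rank}(H_\varepsilon)<d$, it does not induce $p$. If $\operatorname{rank}(H_\varepsilon)=d$, then (4) gives $H_\varepsilon=PS$ and $H_\sigma=PM_\sigma S$, where $P$ has $d$ independent columns and $S$ has $d$ independent rows. The induced FST is then
$$(\alpha_1^\top P^+,\ PM_\sigma P^+,\ P\alpha_\infty).$$
Since $P^+P=I$, it computes the same function as $B_{y,\lambda}$, which is not $p$. In every case, the basis fails to identify $p$. ∎
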